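# The Optimal Worst-Case Order of the Bounds in Tijms's Iterative Method for (s,S) Inventory Policies

Claude

*Autonomous unpublished manuscript*

**Summary.** Tijms approximated average cost optimal (s,S) policies by value iteration with a varying discount factor. The n-th iteration gives a policy and two bounds that enclose both its average cost and the minimal average cost. We determine how small the gap between these bounds can be made by discount factors in [0,1] that are fixed in advance. Demand is discrete and backlogged, the set-up cost is $K>0$, and the negative of the holding and shortage cost is unimodal. Let $\tau$ be the expected number of periods in which demand exhausts the range of stock levels used by the iteration. Explicit factors depending only on $n$ give a gap $O(K\min(\tau,n)/n^2)$ at iteration $n$ in every such model, periodic or not. Over the models with $\tau\le\tau_0$, where $\tau_0\ge2$, this worst-case order cannot be improved. A worst-case gap of order $K/n^2$ is unavoidable even for deterministic demand, linear costs and two stock levels. For $\tau_0<2$ the undiscounted iteration converges geometrically.

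## 1. The model and preliminaries

The demands $\xi_1,\xi_2,\ldots$ in successive periods are independent and have a common distribution $\{\phi(j),\,j\ge0\}$ with finite positive mean. Shortages are backlogged, the lead time $\lambda$ is constant, and each order costs $K>0$. If the stock on hand and on order equals $k$ after ordering, the period is charged an expected holding and shortage cost $L(k)\ge0$.

We assume that $L$ has a smallest minimizer $S_0$, is non-increasing up to $S_0$, and is non-decreasing from $S_0$ on. We also assume that $\{k: L(k)\le K+L(S_0)\}$ is a finite set $\{r,\ldots,R\}$. Write $a(s,S)$ for the average cost of an (s,S) policy and $g$ for the minimal average cost over all policies. Then $g=a(s^*,S^*)$ for some $r\le s^*\le S^*\le R$ [*Johnson*, 1968; *Tijms*, 1972].

Given $\alpha_1,\alpha_2,\ldots\in[0,1]$, the method of *Tijms* [1973] starts from $f_0=0$ and computes

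$$G_n(k)=L(k)+\alpha_n\sum_{j\ge0}f_{n-1}(k-j)\phi(j),\qquad f_n(i)=\min_{k\ge i}\{K\delta(k-i)+G_n(k)\},\tag{1}$$

where $\delta(0)=0$ and $\delta(j)=1$ for $j>0$. Let $S_n$ be the smallest minimizer of $G_n$, and $s_n$ the smallest $k$ with $G_n(k)\le K+G_n(S_n)$. By *Veinott* [1966], the rule $(s_n,S_n)$ attains the minimum in (1), and

$$r\le s_n\le S_0\le S_n\le R.\tag{2}$$

(The inequality $s_n\le S_0$ holds because $f_{n-1}(i)\le K+f_{n-1}(k)$ for $i\le k$. The inequality $S_n\ge S_0$ holds because, by induction, each $f_n$ is non-increasing up to $S_0$.)

All levels below $r$ can therefore be merged into one state $o=r-1$. Put $I=\{o,r,\ldots,R\}$. In state $i\in I$ one chooses a level $y$ with $\max(i,r)\le y\le R$, pays $c(i,y)=K\delta(y-i)+L(y)$, and moves to $\max(y-\xi,o)$. For a function $f$ on $I$, let

$$Pf(y)=Ef(\max(y-\xi,o)),\qquad Hf(i)=\min_y\{c(i,y)+Pf(y)\},\qquad \operatorname{sp}f=\max f-\min f.$$

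Then $f_n=H(\alpha_nf_{n-1})$. We shall often use the elementary relations

$$\min(f-f')\le Hf-Hf'\le\max(f-f'),\tag{3}$$

$$f_n(S_n)=\min f_n,\qquad f_n(i)\le f_n(o)=K+f_n(S_n)\quad\text{for } i\le S_n.\tag{4}$$

Let $d_n=f_n-\alpha_nf_{n-1}$. Tijms's bounds are $L_n=\min\{d_n(i): i\in I\}$ and $U_n=\max\{d_n(i): o\le i\le S_n\}$. For every choice of the factors they satisfy [*Tijms*, 1973, Theorem 2(a)]

$$L_n\le g\le a(s_n,S_n)\le U_n.\tag{5}$$

We call $U_n-L_n$ the *gap*. Since it is at least $d_n(o)-d_n(S_n)$, relation (4) gives

$$U_n-L_n\ge K(1-\alpha_n).\tag{6}$$

Building on the method of *Hordijk and Tijms* [1975], Tijms proved that the gap tends to zero for a class of sequences that includes $\alpha_n=1-(n+1)^{-b}$ with $1/2<b\le1$. By (6), these particular sequences never do better than $K/(n+1)$. His computations showed no clear influence of $R-r+1$ on the number of iterations, but they did show an influence of $q=\sum_{j>R-r}\phi(j)$. Both quantities bound the parameter

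$$\tau=\sum_{t\ge0}\Pr\{\xi_1+\cdots+\xi_t\le R-r\},\tag{7}$$

the expected time for the stock to fall from $R$ to below $r$. Indeed, $\tau\le(R-r+1)/(1-\phi(0))$ and $2-q\le\tau\le1/q$.

Our subject is the best gap that can be guaranteed at iteration $n$,

$$\Gamma_n(\tau_0)=\inf_{\alpha_1,\ldots,\alpha_n\in[0,1]}\ \ \sup_{\text{models with }\tau\le\tau_0}\ \frac{U_n-L_n}{K}.$$

We shall show that for $\tau_0\ge2$ it equals $\min(\tau_0,n)/n^2$ up to absolute constants.

The closest earlier results concern the iteration of *Halpern* [1967]. The functions $\alpha_nf_{n-1}$ form such an iteration for $H$, with the zero function as anchor. For general non-expansive maps the residual can be made $O(1/n)$ [*Sabach-Shtern*, 2017]. The best factors are known, and their worst-case residual has exact order $1/n$ [*Contreras-Cominetti*, 2023; *Bravo-Cominetti-Lee*, 2026]. *Lee and Ryu* [2025] obtained the order $1/n$, from above and below, for weakly communicating Markov decision problems. Their examples grow with $n$, so they leave open what discount factors can achieve when $\tau$ is bounded.

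*Zurek and Chen* [2026] proved geometric rates for methods that average successive iterates or move the anchor. For fixed unichain transition probabilities their rates do not depend on the costs. Those methods are not of the form (1), and Theorem 2 below shows that no sequence of discount factors has this property.

## 2. Discount factors with a gap of order $K\tau/n^2$

The aim of this section is the upper bound. Fix an integer $N\ge2$, put $\omega=\pi/(2N)$, and define

$$W_k=\begin{cases}0,&k\le0,\\ \sin^3k\omega,&0\le k\le N,\\ 1,&k\ge N,\end{cases}\qquad\qquad \alpha_k=\frac{W_{k-1}}{W_k}\quad(k\ge1).\tag{8}$$

For $k\le N$ we have $\alpha_k=(\cos\omega-\sin\omega\cot k\omega)^3$, so the factors are non-decreasing.

**Theorem 1:**

With the factors (8), in every model and for all $n\ge2N$,

$$a(s_n,S_n)-g\ \le\ U_n-L_n\ \le\ 302\,K\min(\tau,N)/N^2.$$

Smooth weights are a familiar way to accelerate linear averages (see [*Das-Yorke*, 2018]), but here the minimization in (1) destroys smoothness. What survives is an upper bound on the second difference with respect to the horizon. We obtain it by the comparison argument used for semiconcavity in optimal control [*Cannarsa-Sinestrari*, 2004]. A comparison over one order cycle then bounds the first difference from both sides.

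For any sequence write $\Delta z_k=z_k-z_{k-1}$, and let $w_k=\Delta W_k$. From the identity

$$\sin^3(x+\omega)+\sin^3(x-\omega)=2\sin^3x\cos^3\omega+6\sin x\cos^2x\cos\omega\sin^2\omega$$

we get $(w_{k+1}-w_k)/W_k=\rho'_k-\rho''_k$ for $k\ge1$, where

$$\rho'_k=6\cos\omega\sin^2\omega\cot^2k\omega\ \ (k\le N),\qquad \rho''_k=2(1-\cos^3\omega)\ \ (k<N),\qquad \rho''_N=1-\cos^3\omega,$$

and $\rho'_k=\rho''_k=0$ for $k>N$. Both sequences are non-negative and non-increasing. We have $\rho''_k\le3\omega^2$, $\rho'_kW_k\le3\omega^2$, $W_1\le\omega^2$, and

$$\sum_{k=1}^Nw_k\cot^2k\omega\le\int_0^{\pi/2}\cot^2x\,d(\sin^3x)=2.$$

Hence

$$\sum_k\rho'_kw_k\le12\omega^2,\qquad\sum_k\rho''_kw_k\le3\omega^2,\qquad|\Delta w_k|\le3\omega^2\ \text{ for all }k.\tag{9}$$

Put $F_k=W_kf_k-g(W_1+\cdots+W_k)$ for $k\ge1$, $F_k=0$ for $k\le0$, and $D_k=\Delta F_k$. Then, for $k\ge1$,

$$F_k(i)=\min_y\{W_k(c(i,y)-g)+PF_{k-1}(y)\},\qquad D_k=W_k(d_k-g).\tag{10}$$

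Thus $F_n$ is the minimal expected cost of a problem whose periods are numbered $n,n-1,\ldots$, and in which period $k$ has weight $W_k$. By its *optimal policy* we mean the use of $(s_k,S_k)$ in period $k\ge1$ and of $(s_1,S_1)$ in the weightless periods $k\le0$.

The proof of Theorem 1 rests on four lemmas. The first is essentially the bounded solution of a relaxed optimality equation due to *Zheng* [1991].

**Lemma 1:**

There is a function $u:I\to[0,K]$ with $u(o)=K$ and $u(S^*)=0$ such that

$$e(i,y):=c(i,y)-g+Pu(y)-u(i)\ge0$$

for every decision $y$ in every state $i$. Let $\pi^*$ be the rule that orders up to $S^*$ when $i\le S_0$ and $u(i)=K$, and otherwise does not order. Then $e=0$ under $\pi^*$ in all states $i\le S^*$.

**Proof:**

Let the stock run down from $Z_0=i$ without orders, through the states $Z_1,Z_2,\ldots$. Define

$$u(i)=K+\min_TE\sum_{t<T}(L(Z_t)-g),$$

where $T\ge0$ ranges over the stopping times not exceeding the time of absorption in $o$. Then $u(o)=K$, and $u(i)=\min\{K,\,L(i)-g+Pu(i)\}$ for $i\ge r$. It is optimal to stop on entering $\{u=K\}$.

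If $u(i)<K$, this stopping time has $T\ge1$ and $Z_T<i$. The policy that repeatedly orders up to $i$ and waits for time $T$ has average cost $g+u(i)/ET$. Hence $u\ge0$. Stopping below $s^*$ shows that $u(S^*)\le0$. Therefore $0=u(S^*)=L(S^*)-g+Pu(S^*)$, and in particular $L(S^*)\le g$.

Clearly $e(i,i)\ge0$. For $y>i$ we have $e(i,y)\ge K+u(y)-u(i)\ge0$.

Now let $i\le S^*$. If $\pi^*$ orders, then $i<S^*$ and $e(i,S^*)=K-u(i)=0$. If $u(i)<K$, then $e(i,i)=0$. In the remaining case $u(i)=K$ and $S_0<i\le S^*$. Then $L(i)\le L(S^*)\le g$, so $e(i,i)\le0$. ∎

Let $X_k$, $c_k$ and $e_k$ denote the state and the values of $c$ and $e$ in period $k$, with $X_n=i$. Given the past and the decision in period $k$, the variable $e_k+u(X_k)-u(X_{k-1})$ has expectation $c_k-g$. For any policy and any stopping time $T$, summation by parts gives

$$E\sum_{n-T<k\le n}W_k(c_k-g)=W_nu(i)+E\Big\{\sum_{n-T<k\le n}\big[W_ke_k-w_ku(X_{k-1})\big]-W_{n-T}\,u(X_{n-T})\Big\}.\tag{11}$$

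The same identity holds with $(w,\Delta w)$ in place of $(W,w)$.

**Lemma 2:**

Let $k\ge1$. Then $F_k(S_k)\le0$, and $F_k(i)\ge-KW_k$ for all $i\in I$. If $i\le S_n$ for some $n\ge k$, then $F_k(i)\le2KW_k$.

**Proof:**

Let $Q_k(i)$ be the minimum of $E\sum_{t=0}^{k-1}(W_{k-t}/W_k)\,e_{k-t}$ over all policies starting from $X_k=i$. Applying (11) to the whole horizon gives

$$Q_k(i)+u(i)-K\le F_k(i)/W_k\le Q_k(i)+u(i).$$

The lower bound on $F_k$ follows, since $Q_k\ge0$ and $u\ge0$. The rule $\pi^*$ shows that $Q_k(S^*)=0$, so $F_k(S_k)\le F_k(S^*)\le0$.

For fixed $t$, the coefficient $W_{k-t}/W_k=\alpha_k\cdots\alpha_{k-t+1}$ is non-decreasing in $k$. Since $e\ge0$, so is $Q_k(i)$. If $i\le S_n$ and $n\ge k$, then $F_n(i)\le KW_n$ by (4), and hence

$$F_k(i)/W_k\le Q_n(i)+u(i)\le F_n(i)/W_n+K\le2K.\qquad∎$$

From now on let $\eta=29K\omega^2$.

**Lemma 3:**

Let $n\ge0$, and let $i\le S_{n'}$ for some $n'\ge\max(n,1)$. Then $D_{n+1}(i)-D_n(i)\le\eta$.

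**Proof:**

For $n=0$ the left side is $F_1(i)\le2KW_1\le\eta$.

Let $n\ge1$, follow the optimal policy from $X_n=i$, and put $\Phi_k=EF_k(X_k)$. Then $\Phi_0=0$ and $\Delta\Phi_k=W_kE(c_k-g)$. Since $X_k\le\max(i,S_{k+1},\ldots,S_n)$, Lemma 2 gives

$$-KW_k\le\Phi_k\le2KW_k\quad(1\le k\le n),\qquad F_1(X_0)\le2KW_1.$$

The same sequence of decisions may be used for horizon $n+1$, followed by an optimal last decision. It may also be used for horizon $n-1$, with its last decision omitted. Therefore

$$F_{n+1}(i)\le\sum_{k=1}^nW_{k+1}E(c_k-g)+2KW_1,\qquad F_{n-1}(i)\le\sum_{k=1}^nW_{k-1}E(c_k-g).\tag{12}$$

Adding these inequalities and subtracting $2F_n(i)$, we obtain

$$D_{n+1}(i)-D_n(i)\le\sum_{k=1}^n(\rho'_k-\rho''_k)\Delta\Phi_k+2KW_1.$$

If $\rho$ is non-negative and non-increasing, then $\sum_{k=1}^n\rho_k\Delta\Phi_k$ is a non-negative combination of $\Phi_1,\ldots,\Phi_n$. It therefore lies between $-K\sum_k\rho_kw_k$ and $2K\sum_k\rho_kw_k$. By (9), the right side above is at most $(24+3+2)K\omega^2=\eta$. ∎

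**Lemma 4:**

For $n>N$ we have $-61K\omega^2\tau\le D_n(o)\le29K\omega^2\tau$.

**Proof:**

Under any policy, let $T$ be the number of periods before the first order, and put $p_t=\Pr\{T>t\}$. For $t\ge l$, the event $T>t$ requires both $T>l$ and $\xi_{l+1}+\cdots+\xi_t\le R-r$, and these two events are independent. This gives the first inequality below, and summing it gives the second:

$$\sum_{t\ge l}p_t\le\tau p_l,\qquad\sum_{t\ge l}(t-l+1)p_t\le\tau\sum_{t\ge l}p_t.\tag{13}$$

Put $A_k=F_k(o)$ and $B_k=\min F_k=A_k-KW_k$. Then $\Delta B_{k+1}-\Delta B_k\le\eta$ for all integers $k$. For $k\ge1$ this follows from Lemma 3 with $i=S_k$, and for $k\le0$ it follows from $B_1\le0$.

For the upper bound, start from $X_k=S^*$, where $k\ge1$. Follow $\pi^*$ until the time $T\ge1$ at which it would first order, and act optimally from then on. At that time $u(X_{k-T})=K$ and $X_{k-T}\le S_0$. By (11), the first $T$ periods contribute at most $-K\,EW_{k-T}$. By (2) and (4), the remaining periods contribute at most $EA_{k-T}$. Hence $B_k\le EB_{k-T}$. Using (13) with $l=0$, we get

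$$0\ge\sum_{t\ge0}p_t\Delta B_{k-t}\ge\sum_{t\ge0}p_t(\Delta B_k-t\eta)\ge(\Delta B_k-\eta\tau)\sum_{t\ge0}p_t.$$

Thus $\Delta B_k\le\eta\tau$, that is,

$$D_k(o)\le\eta\tau+Kw_k.\tag{14}$$

This also holds trivially for $k\le0$. Since $w_n=0$ for $n>N$, the upper bound is proved.

For the lower bound, put $l=\lceil\tau\rceil$ and $k=n+l-1$. Follow the optimal policy from $X_k=S_k$, and let $T\ge1$ now be the time of its first order. By (11), the first $T$ periods contribute at least $-KW_k$. The remaining periods contribute exactly $EA_{k-T}$. Hence $A_k\ge EA_{k-T}$, which means that

$$\sum_{t\ge0}p_tD_{k-t}(o)\ge0.$$

For $t<l$, Lemma 3 gives $D_{k-t}(o)\le D_n(o)+\eta\tau$. For $t\ge l$, relations (9) and (14) and $w_n=0$ give $D_{k-t}(o)\le\eta\tau+3K\omega^2(t-l+1)$. By (13),

$$0\le(D_n(o)+\eta\tau)\sum_{t<l}p_t+(\eta+3K\omega^2)\tau^2p_l.$$

Since $\sum_{t<l}p_t\ge\max(1,\tau p_l)$, we conclude that $D_n(o)\ge-(2\eta+3K\omega^2)\tau$. ∎

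**Proof of Theorem 1:**

We first bound $D_N$. Under the optimal policy for horizon $N$, (12) gives $D_N(i)\ge E\sum_{k=1}^Nw_k(c_k-g)$. Apply (11) with $w$ in place of $W$, and use (9). For an upper bound, sum Lemma 3 over $0,\ldots,N-1$. The two results are

$$D_N(i)\ge-3K\omega^2N\quad(i\in I),\qquad D_N(i)\le29K\omega^2N\quad\Big(i\le\max_{k\ge N}S_k\Big).\tag{15}$$

For $k>N$ we have $W_k=W_{k-1}=1$. Let $y$ and $y'$ be the levels chosen in state $i$ by $(s_k,S_k)$ and by $(s_{k-1},S_{k-1})$. Then (10) yields

$$PD_{k-1}(y)\le D_k(i)\le PD_{k-1}(y').\tag{16}$$

By induction, both bounds in (15) hold for every $D_n=d_n-g$ with $n\ge N$. Hence $U_n-L_n\le32K\omega^2N$.

To bring in $\tau$, note that (2), (4) and (16) give, for $k>N$,

$$D_k(i)\ge\begin{cases}D_k(o),&i<s_k,\\PD_{k-1}(i),&i\ge s_k,\end{cases}\qquad\qquad D_k(i)\le\begin{cases}D_k(o),&i<s_{k-1},\\PD_{k-1}(i),&i\ge s_{k-1}.\end{cases}$$

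Iterate either inequality for $k=n,n-1,\ldots,N+1$, stopping as soon as its first case applies. During this process the stock runs down without orders. By (7), the probability of not stopping is at most

$$\Pr\{\xi_1+\cdots+\xi_{n-N-1}\le R-r\}\le\tau/(n-N)\le\tau/N.$$

If we stop, Lemma 4 applies. Otherwise (15) applies, at a state not above the initial one. Therefore

$$g-L_n\le(61+3)K\omega^2\tau,\qquad U_n-g\le(29+29)K\omega^2\tau.$$

Altogether $U_n-L_n\le122K\omega^2\min(\tau,N)$. Since $122\pi^2/4<302$, the theorem follows from (5). ∎

## 3. A lower bound for every choice of the discount factors

We now show that the order in Theorem 1 is the best possible. For an integer $m\ge1$ and a number $0<x<K/2$, put $\theta=(K-x)/m$. Let $\mathcal M(m,x)$ be the model with $\phi(1)=1$, $\lambda=0$ and

$$L(k)=\begin{cases}2K(1-k),&k\le0,\\0,&1\le k\le m,\\ \theta,&m<k\le2m,\\(K-x)(k-2m+1),&k>2m.\end{cases}$$

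Here $r=S_0=1$, $R=2m$ and $\tau=R-r+1=2m$. For $m=1$ the costs are linear, with holding cost $K-x$ and shortage cost $2K$ per unit.

A policy with $1\le s\le S\le 2m$ and cycle length $y=S-s+1$ costs at least $K+\theta(y-m)=\theta y+x$ per cycle, with equality for $y=2m$. Hence

$$g=\theta+x/(2m).$$

For small $x$ the shorter cycles of length $m,\ldots,2m-1$ are almost optimal, and discounting favours them. The iteration must at some point give them up, and this change leaves an oscillation behind. We shall see that given factors can cancel this oscillation only when $x$ is close to one of about $n/m$ numbers.

**Lemma 5:**

Let $1\le m\le n$, $\varepsilon>0$ and $\alpha_1,\ldots,\alpha_n\in[0,1]$. There is a union $J$ of intervals of total length at most $12n\varepsilon$, containing $[0,4m\varepsilon]$, with the following property. If $0<x\le Km/(25n)$ and $x\notin J$, then $U_n-L_n>\varepsilon$ in $\mathcal M(m,x)$.

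**Proof:**

Continue the iteration with $\alpha_k=1$ for $k>n$. In this section put $W_k=0$ for $k\le0$, $W_k=\alpha_{k+1}\cdots\alpha_n$ for $1\le k<n$, and $W_k=1$ for $k\ge n$. This sequence is non-decreasing.

Let $C_k=W_kf_k(0)$ for $k\ge1$, and $C_k=0$ for $k\le0$. By (2) we have $s_k=1$, so orders are placed only in state $0$. Hence, for every integer $k$,

$$C_k=KW_k+\min_{1\le y\le2m}\Big\{\sum_{t=0}^{y-1}W_{k-t}L(y-t)+C_{k-y}\Big\}.$$

By induction $C_k$ is non-decreasing, so the values $y<m$ may be omitted. Define

$$V_k=C_k-KW_k-\theta\sum_{j\le k}W_j,\qquad\kappa_k=KW_k-\theta(W_{k+1}+\cdots+W_{k+m}),\qquad Y_k=V_k+\kappa_k.$$

Since $Y_k=C_k-\theta\sum_{j\le k+m}W_j$, the recursion becomes

$$V_k=\min\{Y_j:\ k-2m\le j\le k-m\}.\tag{17}$$

Suppose now that $4m\varepsilon<x\le Km/(25n)$ and $U_n-L_n\le\varepsilon$. We locate $x$ in four steps.

*Step 1.* We have $S_n=R$. Otherwise

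$$f_n(S_n)=G_n(S_n)\le G_n(S_n+1)\le\theta+\alpha_nf_{n-1}(S_n),$$

so that $L_n\le\theta<g-\varepsilon$, contrary to (5). Thus $|d_n-g|\le\varepsilon$ on all of $I$. By (3), the same holds for $d_k$ with $k>n$. For these $k$ we have $\Delta V_k=d_k(0)-\theta$, and so

$$|\Delta V_k-x/(2m)|\le\varepsilon\qquad(k>n).\tag{18}$$

*Step 2.* Since $\kappa_k=x$ for $k\ge n$, (18) gives $\Delta Y_k>0$ for $k>n$. Also $Y_k=0$ for $k\le-m$. Hence there is a largest integer $\nu$ with $\Delta Y_\nu\le0$, and $\nu\ge-m$. We claim that

$$V_{k+2m}=V_k+\kappa_k\quad(k\ge\nu),\qquad\Delta V_k\ge0\quad(k>\nu+m),\qquad\Delta V_{\nu+2m}=0.\tag{19}$$

The first relation holds because $Y$ increases from $\nu$ on, so that $V_{k+2m}=Y_k$ by (17). For the second, the only term that occurs in the minimum for $V_k$ but not in that for $V_{k-1}$ is $Y_{k-m}$, and $Y_{k-m}>Y_{k-m-1}\ge V_{k-1}$. For the third, $Y_{\nu-1}\ge Y_\nu$ gives $V_{\nu+2m-1}=Y_\nu=V_{\nu+2m}$.

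*Step 3.* We show that $W_{\nu+m}\ge3/4$. For $k\ge\nu+m$, (19) gives

$$0\le\kappa_k=xW_k-\theta\sum_{j=1}^m(W_{k+j}-W_k).$$

Put $m'=\lceil m/2\rceil$. At least $m/2$ terms of the sum have $j\ge m'$, so $W_{k+m'}-W_k\le2x/(K-x)$. Starting from $\nu+m\ge0$, we reach an index at least $n$ in at most $\lceil n/m'\rceil\le3n/m$ steps of size $m'$. Therefore

$$1-W_{\nu+m}\le\frac{6nx}{m(K-x)}\le\frac{6}{25-m/n}\le\frac14.$$

*Step 4.* By (19), $\Delta V_{k+2m}=\Delta V_k+\Delta\kappa_k$ for $k>\nu$. Iterating this and using (18), we find

$$|\Delta V_k-z_k(x)|\le\varepsilon\quad(k>\nu),\qquad\text{where}\quad z_k(x)=\frac{x}{2m}-\sum_{j\ge0}\Delta\kappa_{k+2mj}.\tag{20}$$

Here $\Delta\kappa_k=K\Delta W_k-(K-x)(W_{k+m}-W_k)/m$, which vanishes for $k>n$. So $z_k$ is an affine function of $x$ whose coefficients depend only on $K$, $m$ and the factors. Its slope is

$$\frac1{2m}-\frac1m\sum_{j\ge0}(W_{k+2mj+m}-W_{k+2mj})\ \ge\ \frac1{2m}-\frac{1-W_k}{m}.$$

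If $W_k\ge3/4$, the slope is at least $1/(4m)$. For such $k$ let $x_k$ be the zero of $z_k$, and put $\bar x_k=\max_{j\ge k}x_j$. These numbers do not depend on $x$, and they are zero for $k>n$.

By Step 3, (19) and (20),

$$x_k\le x+4m\varepsilon\quad\text{for all }k>\nu+m,\qquad x_{\nu+2m}\ge x-4m\varepsilon.$$

Let $l$ be the multiple of $m$ with $\nu+m<l\le\nu+2m$. Then $|x-\bar x_l|\le4m\varepsilon$. We have $l\ge1$, and $l\le n$ because $x>4m\varepsilon$.

We may therefore take for $J$ the interval $[0,4m\varepsilon]$ together with the intervals $[\bar x_l-4m\varepsilon,\ \bar x_l+4m\varepsilon]$, where $l$ runs over the multiples of $m$ in $[1,n]$ with $W_l\ge3/4$. The total length is at most $4m\varepsilon+8n\varepsilon\le12n\varepsilon$. ∎

The next theorem gives the lower bound at a prescribed iteration. It also limits what can be gained by stopping earlier.

**Theorem 2:**

Let $1\le m\le n$ and $\alpha_1,\ldots,\alpha_n\in[0,1]$. Each of the following holds in $\mathcal M(m,x)$ for a suitable $x$.

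(a) $U_n-L_n>Km/(400n^2)$.

(b) If $\alpha_1\le\cdots\le\alpha_n$, then $U_k-L_k>Km/(1200n^2)$ for all $k\le n$.

(c) For arbitrary factors, $U_k-L_k>Km/(400n^3)$ for all $k\le n$.

**Proof:**

(a) Apply Lemma 5 with $\varepsilon=Km/(400n^2)$. Since $12n\varepsilon<Km/(25n)$, some admissible $x$ lies outside $J$.

(b) Take $\varepsilon$ and $x$ as in (a), so that $x>4m\varepsilon$.

We first show that $\operatorname{sp}f_j\le K$ for every $j$. In the notation of Lemma 5, $C_{n-i}\le f_n(i)\le m\theta+C_{n-i}$ for $i\in I$. As $C$ is non-decreasing, $f_n(i)\le K+f_n(S_n)$ for $i\ge S_n$. Together with (4), this gives $\operatorname{sp}f_n\le K$. The argument does not use $m\le n$, so it applies to every horizon.

Suppose that $U_k-L_k\le\varepsilon/3$ for some $k<n$. The argument of Step 1 gives $S_k=R$, so $\operatorname{sp}d_k\le\varepsilon/3$. By (6), also $K(1-\alpha_k)\le\varepsilon/3$. Put $v_j=\alpha_jf_{j-1}$, with $\alpha_{n+1}=1$. Then $f_j=Hv_j$ and

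$$v_{j+1}-v_j=\alpha_j(f_j-f_{j-1})+(\alpha_{j+1}-\alpha_j)f_j.$$

By (3), for $2\le j\le n$,

$$\operatorname{sp}(v_{j+1}-v_j)\le\operatorname{sp}(v_j-v_{j-1})+K(\alpha_{j+1}-\alpha_j).$$

Sum this over $j=k+1,\ldots,n$. Since $v_{n+1}-v_n=d_n$ and $v_{k+1}-v_k=d_k-(1-\alpha_{k+1})f_k$, we obtain

$$U_n-L_n\le\operatorname{sp}d_n\le\operatorname{sp}d_k+2K(1-\alpha_k)\le\varepsilon.$$

This contradicts (a).

(c) Iteration $k$ of the given sequence has the same gap as iteration $n$ of the sequence $0,\ldots,0,\alpha_2,\ldots,\alpha_k$, which begins with $n-k+1$ zeros. Apply Lemma 5 to each of these $n$ sequences with $\varepsilon=Km/(400n^3)$. The exceptional sets have total length at most $12n^2\varepsilon<Km/(25n)$, so some admissible $x$ avoids them all. ∎

**Remark 1:**

Theorem 2 does not depend on exact periodicity. Keep $L$, and take $\phi(1)=1-\zeta$ and $\phi(2m)=\zeta$. Then $q>0$, which is Condition 2(ii) of *Tijms* [1973], and $\tau\le2m$. For $k\le n$ the functions $f_k$ and $G_k$ are continuous in $\zeta$. Hence, for small $\zeta>0$, the level $S_k$ is at least its value at $\zeta=0$, and the strict inequalities of Theorem 2 persist.

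We can now state the main result.

**Theorem 3:**

For all $n\ge1$ and $\tau_0\ge2$,

$$\frac1{1600}\cdot\frac{\min(\tau_0,n)}{n^2}\ \le\ \Gamma_n(\tau_0)\ \le\ 1900\cdot\frac{\min(\tau_0,n)}{n^2}.$$

The same inequalities hold if the supremum is restricted to models with $\phi(0)=0$ and $R-r+1\le\tau_0$. For $1\le\tau_0<2$ we have $\Gamma_n(\tau_0)\le(\tau_0-1)^{n-1}$.

**Proof:**

For the lower bound use Theorem 2(a) with $m=\min(\lfloor\tau_0/2\rfloor,n)\ge\min(\tau_0,n)/4$. The model obtained has $\phi(0)=0$ and $\tau=R-r+1\le\tau_0$.

For the upper bound with $n\ge4$, use Theorem 1 with $N=\lfloor n/2\rfloor\ge2n/5$. For $n\le3$ take all factors zero, so that the gap is at most $\operatorname{sp}f_1\le K$.

The last assertion is the contraction argument of *White* [1963]. Take all factors equal to 1. Every decision leads to $o$ with probability at least $q\ge2-\tau_0$. Hence $\operatorname{sp}d_k\le(\tau_0-1)\operatorname{sp}d_{k-1}$ for $k\ge2$, while $\operatorname{sp}d_1\le K$. ∎

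## 4. Computational considerations

We finally express these results in numbers of iterations. Tijms stopped when $(U_n-L_n)/L_n\le\varepsilon'$. For $\alpha_n=1-(n+1)^{-b}$, relations (5) and (6) show that this requires

$$n\ge(K/\varepsilon'g)^{1/b}-1\tag{21}$$

in every model. Table 1 compares (21) with three of his results. In these cases the size of the current discount factor accounts for almost the whole count.\*)

Table 1. $\alpha_n=1-(n+1)^{-1}$ and $\varepsilon'=0.01$.

| Demand | $K$ | $g$ | Least $n$ allowed by (21) | $n$ reported by Tijms |
|---|---|---|---|---|
| $\phi(3)=1$ | 24 | 18 | 133 | 133 |
| $\phi(4)=\phi(5)=0.5$ | 24 | 22.75 | 105 | 106 |
| Poisson, mean 4 | 64 | 22.166 | 288 | 290 |

\*) For $\varepsilon'=0.05$ in the second example, (21) gives $n\ge21$, one more than the reported value. At $n=20$ the ratio is at least $0.0502$.

The factors (8) can be used without knowing $\tau$ or the tolerance. Run their first $2N$ terms for $N=2,4,8,\ldots$ in succession. Each block begins with the factor 0 and therefore starts afresh. The block belonging to $N$ ends at iteration $4N-4$, and every iteration supplies an (s,S) policy and valid bounds.

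Let $0<\varepsilon\le K$. By Theorem 1, the gap is at most $\varepsilon$ at the end of the first block with $N\ge(302K\tau/\varepsilon)^{1/2}$. So this single sequence reaches $U_n-L_n\le\varepsilon$, in every model, within

$$140\sqrt{K\tau/\varepsilon}$$

iterations. The relative criterion is met once $\varepsilon\le\varepsilon'g/(1+\varepsilon')$. The dependence on the tolerance thus improves from $1/\varepsilon'$ or worse in (21) to $1/\sqrt{\varepsilon'}$. The constants have not been optimized, and we make no claim about performance at moderate tolerances.

Conversely, fix $\tau_0\ge2$, let $\varepsilon$ be small, and consider the models with $\tau\le\tau_0$. By Theorem 3, order $\sqrt{K\tau_0/\varepsilon}$ iterations are necessary to guarantee a gap $\varepsilon$ at a prescribed iteration, whatever the factors. By Theorem 2(b), for non-decreasing factors the same order is necessary in the worst case even if one stops as soon as the gap is at most $\varepsilon$.

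For arbitrary factors with such early stopping, Theorem 2(c) gives only the order $(K\tau_0/\varepsilon)^{1/3}$. This excludes a uniform geometric rate, but we have not determined the exact exponent, which lies between $1/3$ and $1/2$. All our lower bounds concern the gap under factors fixed in advance. They do not cover factors chosen during the computation, or the actual loss $a(s_n,S_n)-g$, which may be smaller than the gap.
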